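\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ws}{w^\star}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\He}{\mathrm{He}}

\title{Weak Recovery at Any Batch Size: A Short Proof of the Time~/~Complexity Tradeoffs of One-Pass SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two theorems of Arnaboldi, Dandi, Krzakala, Loureiro, Pesce and Stephan on the number of mini-batch SGD steps needed to weakly recover a single-index target. Their argument expands the projection on the sphere at each step, bounds the remainders, and treats large steps separately. We remove the projection by an exact rescaling. The rescaled iterate is the sum of its initial value, a drift lying in a fixed convex cone around the target, and a martingale. One scalar maximal inequality and one induction then cover the square loss and the correlation loss, for every information exponent and all admissible batch sizes and learning rates. Beyond standard facts on Gaussian variables, the proof uses only Doob's inequality. The same decomposition determines the recovery time up to constant factors.
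\end{abstract}

\section{Introduction}

Single-index models are among the simplest problems in which stochastic gradient descent (SGD) has to find a hidden direction in high dimension. Ben Arous, Gheissari and Jagannath \cite{BGJ} showed that, with one sample per step, the length of the search is governed by the information exponent $\ell$ of the target. In dimension $d$ it takes about $d^{(\ell-1)\vee1}$ steps. Arnaboldi et al.\ \cite{ADK} asked how much of this time can be saved with batches of size $n_b$. Up to logarithms, they proved that the number of steps can be divided by $n_b$ as long as $n_b\lesssim d^{\frac\ell2\vee1}$ for the square loss, and as long as $n_b\lesssim d^{(\ell-1)\vee1}$ for the correlation loss.

Much of their proof is spent on the normalization of the weights. Expanding it produces terms of second and third order in the learning rate, which require their own concentration estimates. When the learning rate is large, the expansion fails before recovery, and a second argument has to take over.

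This work can be avoided. Weak recovery concerns only the direction of the weight vector, so we may choose its length. With a suitable choice the updates add up exactly, and the whole trajectory can be analyzed as one would analyze a single gradient step.

\section{Setting, contributions, and related works}

We work in the setting of Theorems~1 and~2 of \cite{ADK}. The student is a single neuron $f(z)=\sigma(\ip{w}{z})$ with $w\in\mathbb S^{d-1}$.

\paragraph{Data model ---} For a hidden direction $\ws\in\mathbb S^{d-1}$ and a noise level $\Delta\ge0$, the samples are independent copies of $(z,y)$, where
\[
y=h^\star(\ip{\ws}{z})+\sqrt\Delta\,\xi,\qquad z\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,1)\ \text{ independent}.
\]

\paragraph{Hardness of the learning task ---} Let $\He_j$ be the monic Hermite polynomials. For $X\sim\mathcal N(0,1)$, put $c_j=\E[\sigma(X)\He_j(X)]$ and $c_j^\star=\E[h^\star(X)\He_j(X)]$.

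\begin{definition}[Information exponent \cite{BGJ}]
$\ell=\min\{j\ge1: c_j^\star\neq0\}$.
\end{definition}

In \cite{ADK}, $\ell$ is the lowest degree present in the expansion of $h^\star$, so that $c_0^\star=0$ there. We need this centering only in Theorem~\ref{thm:corr}, where we state it explicitly.

\paragraph{Training algorithm ---} Set $\chi=1$ for the square loss $\frac12(y-f(z))^2$ and $\chi=0$ for the correlation loss $1-yf(z)$. The negative gradient on one sample is
\[
G(w;z,y)=\bigl(y-\chi\,\sigma(\ip wz)\bigr)\,\sigma'(\ip wz)\,z .
\]
Projected SGD with learning rate $\gamma>0$ draws a fresh batch at each time $t$ and sets
\begin{equation}\label{eq:sgd}
w_{t+1}=\frac{w_t+\gamma g_t}{\|w_t+\gamma g_t\|},\qquad g_t=\frac1{n_b}\sum_{\nu=1}^{n_b}G(w_t;z_t^\nu,y_t^\nu).
\end{equation}

\paragraph{High-dimensional regime ---} The model $(\sigma,h^\star,\Delta)$ is fixed while $d\to\infty$. A standing assumption of \cite{ADK} is the scaling
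\begin{equation}\label{eq:scaling}
\gamma=\gamma_0d^{-\delta},\qquad n_b=n_0d^{\mu},
\end{equation}
with fixed $\gamma_0,n_0>0$, $\delta\in\mathbb R$ and $\mu\ge0$. This too is needed only in Theorem~\ref{thm:corr}.

\paragraph{Weak recovery of the target ---} Progress is measured by the overlap $m_t=\ip{w_t}{\ws}$.

\begin{definition}[Weak recovery time]
For $\eta\in(0,1)$ independent of $d$, let $t_\eta^+=\min\{t\ge0:|m_t|\ge\eta\}$.
\end{definition}

The \textbf{contributions} of this paper are as follows.
\begin{itemize}
\item We prove both weak recovery theorems of \cite{ADK} by one self-contained argument (Appendix~\ref{app:main}). The power of $\log d$ in the condition on $\gamma$ is explicit and does not depend on the model.
\item We show that the choice of loss enters the guarantee only through an effective learning rate (Theorem~\ref{thm:main}).
\item As a by-product, we obtain the exact order of the recovery time (Proposition~\ref{prop:exact}). It shows that the correlation loss theorem would be false without some restriction such as \eqref{eq:scaling}.
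\end{itemize}
We do not revisit the ODE description in Section~4 of \cite{ADK}, which is derived there informally.

\paragraph{Other related works ---} The proof in \cite{ADK} adapts the method of \cite{BGJ}, which derives a difference inequality for $m_t$ by expanding the normalization. Damian et al.\ \cite{DNGL} organize this expansion around a signal-to-noise ratio. Ren and Lee \cite{RL} give reusable lemmas for the resulting scalar recursions, which take as input a martingale term and a bound on the remainder. Tsiolis et al.\ \cite{TME} treat general update rules. The theorems of \cite{BGJ,DNGL,RL,TME} concern the spherical gradient with one sample per step, so the large steps allowed in \cite{ADK} do not arise. At the other extreme, Dandi et al.\ \cite{DKLPS} study very large steps on very large batches.

Several of our ingredients have precedents. Postponing the normalization is classical for Oja's algorithm, where the update is linear and the iterate becomes a product of random matrices; see Jain et al.\ \cite{JJKNS}. Ding et al.\ \cite{DLF} run a scale-invariant iteration resembling \eqref{eq:u} below for tensor PCA, and analyze it by a second-order expansion of the alignment. Coordinatewise decompositions into drift and martingale appear in Abbe et al.\ \cite{ABM}. Barzilai and Shamir \cite{BS} control the norm and the projection of an unnormalized iterate separately to prove lower bounds. Our maximal inequality uses the standard second-order argument behind martingale moment inequalities; see for instance \cite{Pin}. Finally, two ideas come from \cite{ADK} itself. The first is to divide out the radial part of the gradient, which is done there with a factor depending on the current batch and here with a constant. The second is to bound the numerator and denominator of $m_t$ separately, which is done there for the last step and here for the whole trajectory.

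\section{Time / Complexity tradeoffs}

We condition on $w_0$ throughout and keep the three assumptions of \cite{ADK}.

\begin{assumption}[Polynomial growth]\label{as:growth}
The function $\sigma$ is continuous, and differentiable outside a finite set. For some $C,k>0$, both $|\sigma'(x)|$ and $|h^\star(x)|$ are at most $C(1+|x|)^k$.
\end{assumption}

\begin{assumption}[Well-posedness]\label{as:sign}
We have $c_\ell\neq0$, with $c_\ell c_\ell^\star>0$ when $\ell$ is even.
\end{assumption}

\begin{assumption}[Initialization]\label{as:init}
For a constant $\kappa>0$ we have $m_0>\kappa/\sqrt d$, with $c_\ell c_\ell^\star m_0>0$ when $\ell$ is odd.
\end{assumption}

Continuity of $\sigma$ is implicit in \cite{ADK}: for a step function the gradient vanishes and nothing is learned. A negative initial overlap is handled by replacing $(\ws,h^\star)$ with $(-\ws,h^\star(-\,\cdot))$.

Below, $\eta_0>0$ is a constant depending only on $\sigma$ and $h^\star$, and $\eta\in(0,\eta_0]$ is fixed. Unless stated otherwise, the constants $c,C>0$ and the meaning of ``large $d$'' depend only on $(\sigma,h^\star,\Delta,\kappa)$. We also need the number
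\[
\lambda=\E\bigl[X\,(\chi\,\sigma(X)-c_0^\star)\,\sigma'(X)\bigr],\qquad X\sim\mathcal N(0,1),
\]
which measures the self-interaction of the neuron. It is zero for the correlation loss with a centered target.

\subsection{Weak recovery with one-pass SGD}

The next two statements are Theorems~1 and~2 of \cite{ADK}, with explicit constants in the conditions on $\gamma$.

\begin{theorem}[Square loss]\label{thm:sq}
Run \eqref{eq:sgd} with the square loss under Assumptions~\ref{as:growth}--\ref{as:init}, and let
\[
\gamma\le\frac1{4+2|\lambda|}\,\min\Bigl(1,\ n_b\,d^{-(\frac\ell2\vee1)}(\log d)^{-6}\Bigr).
\]
For large $d$, with probability at least $1-e^{-(\log d)^2}$,
\[
t_\eta^+\le C\gamma^{-1}d^{(\frac\ell2-1)\vee0}\log d .
\]
\end{theorem}

\begin{theorem}[Correlation loss]\label{thm:corr}
Run \eqref{eq:sgd} with the correlation loss under Assumptions~\ref{as:growth}--\ref{as:init}, with $c_0^\star=0$ and the scaling \eqref{eq:scaling}, and let
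\[
\gamma\le\frac12(\log d)^{-6}\min\Bigl(n_b\,d^{-(\frac\ell2\vee1)},\ \sqrt{n_b/d}\Bigr).
\]
For large $d$, with probability at least $1-e^{-(\log d)^2}$,
\[
t_\eta^+\le C\max\Bigl(1,\ \gamma^{-1}d^{(\frac\ell2-1)\vee0}\log d\Bigr).
\]
Here $C$ and the threshold on $d$ may also depend on $\gamma_0$ and $\delta$. The scaling \eqref{eq:scaling} can be dropped if $n_b=O(d^{(\ell-1)\vee1})$.
\end{theorem}

\begin{remark}
The proof in \cite{ADK} likewise takes $\eta$ small and lets its constants depend on the model and on $\kappa$. The failure probability is written there as $ce^{-c\log(n)^2}$. Whether $n$ is read as the dimension, the batch size or the number of samples used, it is at most polynomial in $d$ under \eqref{eq:scaling}, so our bound implies that one.
\end{remark}

\subsection{One bound for both losses}

When $\gamma\lambda<1$, define the \emph{effective learning rate} $\tg$ and the \emph{growth rate} $\rho$ by
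\[
\tg=\frac{\gamma}{1-\gamma\lambda},\qquad \rho=\tg\,d^{-((\frac\ell2-1)\vee0)} .
\]
Theorems~\ref{thm:sq} and~\ref{thm:corr} are special cases of the following statement.

\begin{theorem}[Either loss]\label{thm:main}
Under Assumptions~\ref{as:growth}--\ref{as:init} there is a constant $c_*>0$ with the following property. Run \eqref{eq:sgd} with either loss, and suppose that $\gamma\lambda<1$ and
\begin{equation}\label{eq:cond}
n_b\ge\bigl(\tg\,d^{\frac\ell2\vee1}+\tg^2d\bigr)(\log d)^6 .
\end{equation}
For large $d$, with probability at least $1-e^{-(\log d)^2}$,
\begin{equation}\label{eq:T}
t_\eta^+\le T:=\Bigl\lceil\frac{\log d}{\log(1+c_*\rho)}\Bigr\rceil .
\end{equation}
\end{theorem}

\paragraph{Idea of the proof ---} Until recovery, a positive multiple of $w_t$ is exactly equal to
\[
u_t=w_0+D_t+M_t,
\]
where $D_t$ is the accumulated drift and $M_t$ is a martingale. Each coordinate of $M_t$ has size about $\tg\sqrt{T/n_b}$, and \eqref{eq:cond} makes this much smaller than $d^{-1/2}$. This one estimate shows both that $\ip{M_t}{\ws}$ is small compared with $m_0$ and that $\|M_t\|$ is small compared with $\|w_0\|$.

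Each increment of $D_t$ lies in a convex cone around $\ws$, so $D_t$ does too, however large the steps are. As soon as $D_t$ has length of order one or more, the target is therefore weakly recovered. Before that time $\|u_t\|$ is bounded, and $\ip{w_0+D_t}{\ws}$ grows by a factor of at least $1+c_*\rho$ per step. Table~\ref{tab} compares this with the original argument.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.15\textwidth}p{0.45\textwidth}p{0.29\textwidth}}
\toprule
& Proof in \cite{ADK} & Appendix~\ref{app:main}\\
\midrule
Normalization & Expansion with a random prefactor and remainders in $\gamma^2$ and $\gamma^3$ & The identity \eqref{eq:u}\\[2pt]
Noise & Separate bounds on the martingale, the gradient norm and the radial gradient, using Orlicz-norm inequalities and lemmas of \cite{DKLPS} & One scalar bound, proved from Doob's inequality\\[2pt]
Growth & Nonlinear difference inequality, solved in Section~5 of \cite{BGJ} & A geometric progression\\[2pt]
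Large steps & An additional stopping time and a one-step argument & No separate case\\[2pt]
$n_b=O(1)$ & Referred to \cite{BGJ} & No separate case\\
\bottomrule
\end{tabular}
\caption{\textbf{Ingredients of the two proofs.}}\label{tab}
\end{table}

\begin{remark}
Suppose that the target is centered and that $\lambda>0$ for the square loss, as happens for $\sigma=\He_\ell$. The choice $\gamma=\tg/(1+\lambda\tg)$ realizes any prescribed $\tg>0$. By Theorem~\ref{thm:main}, the square loss then attains the recovery times guaranteed for the correlation loss, even when $n_b\gg d^{\ell/2}$. This requires tuning $\gamma$ just below $1/\lambda$, which is outside the family \eqref{eq:scaling}.
\end{remark}

\section{Exact order of the recovery time}

Since the decomposition of $u_t$ is an identity, it also gives lower bounds. The following result is proved in Appendix~\ref{app:exact} and is not used in the proofs of the theorems. Define
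\[
T_\ell=\begin{cases}
1+\rho^{-1} & \text{if }\ell=1,\\[3pt]
1+\dfrac{\log d}{\log(1+\rho)} & \text{if }\ell=2,\\[9pt]
\rho^{-1}+\log\Bigl(2+\dfrac{\log d}{\log(2+\rho)}\Bigr) & \text{if }\ell\ge3.
\end{cases}
\]

\begin{proposition}\label{prop:exact}
Under the hypotheses of Theorem~\ref{thm:main}, for large $d$, the following holds with probability at least $1-e^{-(\log d)^2}$. We have $t_\eta^+\le CT_\ell$. If also $m_0\le\kappa'/\sqrt d$, then $t_\eta^+\ge cT_\ell$, where $c$ and the threshold on $d$ may depend on $\kappa'$ and $\eta$ as well.
\end{proposition}

For one sample per step, lower bounds that match up to logarithms are due to \cite{BGJ}. The doubly logarithmic term for $\ell\ge3$ is familiar from tensor power iteration \cite{AGHKT}.

\begin{remark}
The scaling \eqref{eq:scaling} cannot simply be omitted from Theorem~\ref{thm:corr}. Take $\ell\ge2$, $m_0\asymp d^{-1/2}$, $n_b=d^\ell$ and $\gamma=d^{\frac\ell2-1}\log d$. The condition on $\gamma$ holds for large $d$, with any power of the logarithm, and the conclusion would be $t_\eta^+=O(1)$. But $\rho=\log d$, so $t_\eta^+$ has order $\log d/\log\log d$ for $\ell=2$ and $\log\log d$ for $\ell\ge3$. Taking $\rho=d^\omega$ with $\omega>0$ small shows in the same way that $C$ must depend on $\delta$.
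\end{remark}

\section{Conclusions}

The tradeoffs of \cite{ADK} follow from two facts. Up to a constant radial term, the mean gradient points into a cone around the target. The accumulated noise stays below the initial overlap in every coordinate. Once the normalization is removed, these facts combine directly at any step size. Extending the argument to several interacting neurons would require a suitable replacement for the cone, and we leave this open.

\appendix

\section{Proof of Theorems \ref{thm:sq}, \ref{thm:corr} and \ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

\paragraph{Notations ---} Write $L=\log d$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Decreasing $\kappa$ if necessary, assume $\kappa\le1$. For either parity of $\ell$, Assumptions~\ref{as:sign} and~\ref{as:init} give
\[
a:=\frac{c_\ell c_\ell^\star}{(\ell-1)!}>0 .
\]
The update \eqref{eq:sgd} is almost surely well defined for $d\ge3$. Indeed, given $w_t$, the labels and the projections of the inputs on $\operatorname{span}(w_t,\ws)$, either $g_t=0$ or $g_t$ has a nondegenerate Gaussian component orthogonal to this span.

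\paragraph{Two classical facts ---} Let $X,Y$ be jointly Gaussian standard variables with correlation $m$. For square integrable $F,H$, with $F_j=\E[F(X)\He_j(X)]$ and $H_j$ defined likewise, Mehler's formula \cite[Chapter~11]{OD} reads
\begin{equation}\label{eq:mehler}
\E[F(X)H(Y)]=\sum_{j\ge0}\frac{F_jH_j}{j!}\,m^j,\qquad\text{where}\quad\sum_{j\ge0}\frac{|F_jH_j|}{j!}<\infty .
\end{equation}
Doob's inequality states that $\mathbb P(\max_{j\le N}U_j\ge A)\le\E[U_N]/A$ for a nonnegative submartingale $(U_j)$ and $A>0$.

\subsection{Computing the mean gradient}

The set $K=\{v\in\mathbb R^d:\|v\|\le2\ip v\ws\}$ is a convex cone, by the triangle inequality.

\begin{lemma}\label{lem:mean}
For a unit vector $w$, define $b(w)$ by $\E\,G(w;z,y)=b(w)-\lambda w$. There is $\eta_0\in(0,\frac1{28}]$, depending only on $\sigma$ and $h^\star$, such that whenever $m=\ip w\ws\in(0,\eta_0]$,
\[
\tfrac a2\,m^{\ell-1}\le\ip{b(w)}{\ws}\le2a\,m^{\ell-1}\qquad\text{and}\qquad b(w)\in K .
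\]
\end{lemma}

\begin{proof}
Let $X=\ip wz$, $Y=\ip\ws z$ and $h=h^\star-c_0^\star$. Orthogonal components of $z$ are independent and centered. Hence $\E[(\chi\sigma(X)-c_0^\star)\sigma'(X)z]=\lambda w$, and $b=b(w)=\E[h(Y)\sigma'(X)z]$ lies in $\operatorname{span}(w,\ws)$.

The Hermite coefficients of $h$ vanish below degree $\ell$. Since $x\He_j=\He_{j+1}+j\He_{j-1}$, those of $xh(x)$ vanish below degree $\ell-1$, and the one of degree $\ell-1$ is $c_\ell^\star$. Integration by parts gives $\E[\sigma'(X)\He_{\ell-1}(X)]=c_\ell$. So by \eqref{eq:mehler},
\[
\ip b\ws=\E[\sigma'(X)\cdot Yh(Y)]=am^{\ell-1}+O(m^\ell),\qquad
\ip bw=\E[X\sigma'(X)\cdot h(Y)]=O(m^\ell).
\]
For small $\eta_0$ this gives the first claim, and also $|\ip bw|\le\ip b\ws$. The Gram matrix of $(w,\ws)$ has smallest eigenvalue $1-m\ge\frac12$. Therefore $\|b\|^2\le2(\ip bw^2+\ip b\ws^2)\le4\ip b\ws^2$.
\end{proof}

\subsection{Removing the normalization}

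Assume the hypotheses of Theorem~\ref{thm:main}. Write $g_t=b(w_t)-\lambda w_t+\zeta_t$, so that $\zeta_t$ is centered given the past. Define
\[
u_0=w_0,\qquad u_{t+1}=\frac{\|u_t\|}{1-\gamma\lambda}\,(w_t+\gamma g_t).
\]
The prefactor is positive, so $w_t=u_t/\|u_t\|$ for all $t$. Substituting the expression for $g_t$ gives
\begin{equation}\label{eq:u}
u_{t+1}=u_t+\tg\,\|u_t\|\,\bigl(b(w_t)+\zeta_t\bigr).
\end{equation}
We collect the drift and the noise, capping the weights of the latter:
\[
D_t=\tg\sum_{s<t}\|u_s\|\,b(w_s),\qquad M_t=\tg\sum_{s<t}(\|u_s\|\wedge2)\,\zeta_s .
\]
Then
\begin{equation}\label{eq:decomp}
u_t=w_0+D_t+M_t\qquad\text{provided that }\|u_s\|\le2\text{ for all }s<t .
\end{equation}

\subsection{Bounding the accumulated noise}

Fix $c_*=\frac a4(\kappa/4)^{(\ell-2)\vee0}$ and let $T$ be as in \eqref{eq:T}. The inequality $1/\log(1+x)\le1+1/x$ gives
\begin{equation}\label{eq:Tbound}
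T\le C(1+\rho^{-1})L .
\end{equation}

\begin{lemma}\label{lem:noise}
For large $d$, with probability at least $1-e^{-L^2}$,
\begin{equation}\label{eq:event}
|\ip{M_t}{\ws}|\le\tfrac12m_0\quad\text{and}\quad\|M_t\|\le\tfrac12\qquad\text{for all }t\le T .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to show that, for each fixed unit vector $e$,
\begin{equation}\label{eq:scalar}
\mathbb P\Bigl(\max_{t\le T}|\ip{M_t}e|\ge\frac\kappa{2\sqrt d}\Bigr)\le2\cdot4^{-L^2}.
\end{equation}
A union bound over an orthonormal basis containing $\ws$ then gives \eqref{eq:event}, with failure probability at most $2d\,4^{-L^2}\le e^{-L^2}$.

Put $N=n_bT$ and $\varepsilon=\tg\sqrt d/n_b$. Condition \eqref{eq:cond} can be written $n_b\ge\tg^2d(1+\rho^{-1})L^6$, and it implies $n_b\ge\tg d$. With \eqref{eq:Tbound} we get
\begin{equation}\label{eq:eps}
\varepsilon\le d^{-1/2},\qquad\varepsilon^2N\le CL^{-5}.
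\end{equation}
Reveal the $N$ samples one at a time. If the $j$-th sample $(z,y)$ belongs to batch $s$, set
\[
Z_j=\frac{2\varepsilon}\kappa\,(\|u_s\|\wedge2)\,\ip{G(w_s;z,y)-b(w_s)+\lambda w_s}{e},\qquad S_j=Z_1+\dots+Z_j .
\]
Since $u_s$ is determined by earlier batches, $(S_j)$ is a martingale with $S_0=0$, and $S_{n_bt}=\frac{2\sqrt d}\kappa\ip{M_t}e$. By Assumption~\ref{as:growth}, for any unit $w$,
\[
|\ip{G(w;z,y)}e|\le C\bigl(1+|\ip wz|+|\ip\ws z|+|\ip ez|+|\xi|\bigr)^{2k+2}.
\]
A standard Gaussian variable has $L^p$ norm at most $\sqrt p$. Hence, conditionally on the past, $\|Z_j\|_p\le C\varepsilon p^{k+1}$ for all $p\ge1$.

Let $q=2L^2$ and $V(x)=(1+x^2)^q$. Then $0\le V''\le4q^2V$. Also $V(x+v)\le V(x)(1+|v|)^{2q}$, because $\sqrt{1+x^2}$ is $1$-Lipschitz and at least $1$. Taylor's formula therefore gives
\[
V(x+v)\le V(x)+V'(x)\,v+2q^2\,V(x)\,v^2(1+|v|)^{2q}.
\]
We apply this with $x=S_{j-1}$ and $v=Z_j$, and average conditionally on the past. The linear term vanishes. By Cauchy--Schwarz and \eqref{eq:eps}, the conditional mean of $Z_j^2(1+|Z_j|)^{2q}$ is at most
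\[
\|Z_j\|_4^2\,\bigl(1+\|Z_j\|_{4q}\bigr)^{2q}\le C\varepsilon^2\exp\bigl(Cq^{k+2}/\sqrt d\bigr)\le2C\varepsilon^2
\]
for large $d$. Iterating over $j$ and using \eqref{eq:eps} again,
\[
\E\,V(S_N)\le(1+Cq^2\varepsilon^2)^N\le e^{C/L}\le2 .
\]
As $V$ is convex, $V(S_j)$ is a submartingale. Doob's inequality at the level $V(1)=4^{L^2}$ gives \eqref{eq:scalar}.
\end{proof}

\subsection{From the decomposition to weak recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event \eqref{eq:event}; the rest of the argument is deterministic. Let $x_t=m_0+\ip{D_t}\ws$. We claim that for every $t\le T$ with $t<t_\eta^+$,
\begin{equation}\label{eq:claim}
x_t<\tfrac18,\qquad\|u_t\|\le2,\qquad m_t\ge\tfrac14m_0 .
\end{equation}
Suppose this holds at all times $s<t$, which is vacuous for $t=0$. Then \eqref{eq:decomp} applies. Moreover $0<m_s<\eta$ for $s<t$, so $D_t\in K$ by Lemma~\ref{lem:mean}. Thus $x_t\ge m_0$ and $\|D_t\|\le2x_t$, and \eqref{eq:event} yields
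\begin{equation}\label{eq:two}
|\ip{u_t}\ws-x_t|\le\tfrac12x_t,\qquad\bigl|\|u_t\|-1\bigr|\le\tfrac12+2x_t .
\end{equation}
Consequently
\[
\frac{x_t}{3+4x_t}\le\frac{\ip{u_t}\ws}{\|u_t\|}=m_t<\eta\le\frac1{28},
\]
which forces $x_t<\frac18$. Then $\|u_t\|\le2$ and $m_t\ge x_t/4\ge m_0/4$. This proves \eqref{eq:claim}.

For the same times $t$, Lemma~\ref{lem:mean}, \eqref{eq:claim} and \eqref{eq:two} give
\[
x_{t+1}-x_t=\tg\,\|u_t\|\,\ip{b(w_t)}\ws
\ge\frac a2\,\tg\,\ip{u_t}\ws\,m_t^{\ell-2}
\ge\frac a4\,\tg\,x_t\Bigl(\frac\kappa{4\sqrt d}\Bigr)^{(\ell-2)\vee0}=c_*\rho\,x_t ,
\]
where for $\ell=1$ we used $m_t^{-1}\ge1$. If $t_\eta^+>T$, it follows that $x_T\ge(1+c_*\rho)^Tm_0\ge\kappa\sqrt d$. For large $d$ this contradicts $x_T<\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
The hypothesis gives $\gamma|\lambda|\le\frac12$, so
\[
\tfrac23\gamma\le\tg\le2\gamma\le\tfrac12\min\bigl(1,\ n_b\,d^{-(\frac\ell2\vee1)}L^{-6}\bigr).
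\]
Hence $\tg^2d\le\tg\,d^{\frac\ell2\vee1}\le\frac12n_bL^{-6}$, and \eqref{eq:cond} holds. Since $\rho\le1$, \eqref{eq:Tbound} gives $T\le C\rho^{-1}L\le C\gamma^{-1}d^{(\frac\ell2-1)\vee0}L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Here $\lambda=0$ and $\tg=\gamma$. Both $\gamma d^{\frac\ell2\vee1}$ and $\gamma^2d$ are at most $\frac12n_bL^{-6}$, so \eqref{eq:cond} holds. Under \eqref{eq:scaling} we have $\rho=\gamma_0d^\omega$ for a fixed real $\omega$. If $\omega>0$, then \eqref{eq:T} gives $T\le1+2/\omega$ for large $d$. If $\omega\le0$, then $\rho$ is bounded and \eqref{eq:Tbound} gives $T\le C\rho^{-1}L$, as required. This last step also applies without \eqref{eq:scaling} when $n_b=O(d^{(\ell-1)\vee1})$, because then $\rho\le n_b\,d^{-((\ell-1)\vee1)}L^{-6}\le1$ for large $d$.
\end{proof}

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}

Work on the event \eqref{eq:event} and write $\tau=t_\eta^+\le T$. We may assume $\tau\ge1$, since the upper bound is trivial otherwise, and $m_0\le\kappa'/\sqrt d$ implies $\tau\ge1$ for large $d$.

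The derivation of \eqref{eq:two} at time $t$ used only the times $s<t$, so \eqref{eq:two} holds for all $t\le\tau$. When $x_t<\frac18$, it gives $\frac14\le\|u_t\|\le2$ and $x_t/4\le m_t\le6x_t$. With \eqref{eq:claim} and Lemma~\ref{lem:mean}, we obtain
\begin{equation}\label{eq:rec}
x_{\tau-1}<\tfrac18,\qquad x_\tau\ge\tfrac\eta6,\qquad x_{t+1}-x_t\asymp\tg\,x_t^{\ell-1}\quad(t<\tau),
\end{equation}
where $\asymp$ denotes equality up to constant factors.

\paragraph{The case $\ell=1$ ---} By \eqref{eq:rec}, $x_t-m_0\asymp\rho t$ for $t\le\tau$. Taking $t=\tau-1$ gives $\tau\le1+C/\rho$. Taking $t=\tau$ gives $\tau\ge c/\rho$ once $m_0\le\eta/12$.

\paragraph{The case $\ell=2$ ---} For any $\ell\ge2$, put $r_t=x_t/m_0\ge1$. For large $d$ and suitable constants $\alpha,\beta>0$, \eqref{eq:rec} gives, for $t<\tau$,
\begin{align}
r_{t+1}&\ge r_t+\alpha\rho\,r_t^{\ell-1}, & r_{\tau-1}&\le d,\label{eq:low}\\
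r_{t+1}&\le r_t+\beta\rho\,r_t^{\ell-1}, & r_\tau&\ge d^{1/4}.\label{eq:up}
\end{align}
Only \eqref{eq:up} uses $m_0\le\kappa'/\sqrt d$. When $\ell=2$ we get $(1+\alpha\rho)^{\tau-1}\le d$ and $(1+\beta\rho)^\tau\ge d^{1/4}$. Both bounds follow, since $\log(1+\alpha\rho)\asymp\log(1+\rho)\asymp\log(1+\beta\rho)$.

\paragraph{The case $\ell\ge3$, upper bound ---} By \eqref{eq:low}, $v_t=\alpha\rho\,r_t$ satisfies $v_{t+1}\ge v_t+v_t^2$. Hence $v_t$ increases, and
\[
\frac1{v_{t+1}}\le\frac1{v_t}-\frac1{1+v_t}.
\]
Let $s=\lceil3/(\alpha\rho)\rceil$. If $\tau\le s$ we are done, so assume $j=\tau-1-s\ge0$. If $v_s\le2$, the last display would give $1/v_s\le1/(\alpha\rho)-s/3\le0$, which is impossible. So $v_s\ge B:=2\vee\alpha\rho$. Using $v_{t+1}\ge v_t^2$,
\[
d\ge r_{\tau-1}\ge v_{s+j}/v_s\ge B^{2^j-1}.
\]
Therefore $\tau\le1+s+\log_2(1+L/\log B)\le CT_\ell$.

\paragraph{The case $\ell\ge3$, lower bound ---} By \eqref{eq:up}, the increments of $r_t$ are at most $2^{\ell-1}\beta\rho$ while $r_t\le2$. As $r_0=1$ and $r_\tau\ge2$, we get $\tau\ge c/\rho$. Next let $A=2+\beta\rho$. Then $Ar_{t+1}\le A^2r_t^{\ell-1}\le(Ar_t)^{\ell-1}$, so $d^{1/4}\le A^{(\ell-1)^\tau}$. Thus $(\ell-1)^\tau\ge cL/\log(2+\rho)$. Together with $\tau\ge1$, this gives $\tau\ge c\log\bigl(2+L/\log(2+\rho)\bigr)$. Averaging the two lower bounds yields $\tau\ge cT_\ell$. \qed

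\end{document}
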